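# Federated Offline Reinforcement Learning with Value Function Approximation: Collaborative Single-Policy Coverage Does Not Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

Woo, Shi, Joshi and Chi (2024) showed that agents in tabular federated offline reinforcement learning (RL) need only cover the optimal policy together. Their sample complexity depends on the concentrability coefficient $C$ of the average occupancy, and not on the coefficient $B\ge C$ of the individual agents. We determine how much of this guarantee survives when the state space is unrestricted and the learner is given a finite class $\mathcal F$ containing the optimal Q-function. For every fixed horizon $H\ge2$, a constant action gap and $M\ge2$ agents, the minimax total number of episodes for learning an $\varepsilon$-optimal policy is
$$\Theta\bigg(\Big(\frac{C^2}{\varepsilon}\Big)^{2^{H-2}}\Big(\frac BC\Big)^{2^{H-2}-1}\log|\mathcal F|\bigg).$$
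Linear speedup therefore survives, but for $H\ge3$ collaborative coverage alone gives no guarantee independent of the number of states. Even for one agent, the sample complexity is doubly exponential in the horizon. Earlier lower bounds for trajectory data were singly exponential.

## 1 Introduction

Offline RL learns a policy from logged episodes, so its success depends on which state-action pairs the logs contain. In tabular Markov decision processes (MDPs), pessimistic algorithms need the logs to cover only the optimal policy (Rashidinejad et al., 2021; Shi et al., 2022; Li et al., 2024).

**Federated offline RL.** Woo et al. (2024) weakened this requirement further. In their model, $M$ agents each hold $K$ episodes from their own behavior policy, and only the *average* of the agents' occupancy distributions must cover the optimal policy. If that average has concentrability coefficient $C$, their algorithm FedLCB-Q needs $\widetilde O(H^7SC/(M\varepsilon^2))$ samples per agent on $S$ states. The quality of the individual datasets plays no role.

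This bound is within a factor $H^3$ of the tabular minimax rate, up to logarithms. A substantially better bound must therefore use prior knowledge to remove the factor $S$, and Woo et al. list function approximation as an open direction. For a Q-learning method, the basic form of such knowledge is a small class that contains the optimal Q-function.

> *Does collaborative single-policy coverage still suffice when the Q-table is replaced by a realizable function class?*

### 1.1 Our contribution

It does not, and we find the exact rate at which it fails. Let $B$ bound the concentrability coefficient of each individual agent. Table 1 compares our results with earlier lower bounds.

- **The price of collaborative coverage.** We prove the rate in the abstract, with a lower bound for all learners (Theorem 1) and a matching one-round algorithm (Theorem 2). The group behaves like one agent with coefficient about $\sqrt{BC}$, whereas in the tabular case it behaves like one agent with coefficient $C$.

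- **Impossibility from horizon three.** If only $C$ is bounded, no sample size independent of $S$ suffices (Corollary 1). This remains true for two agents with known deterministic behavior policies (Proposition 1).

- **A doubly exponential rate.** For one agent, the rate is $(C^2/\varepsilon)^{2^{H-2}}\log|\mathcal F|$. Collaborative coverage of *all* policies needs only singly exponentially many episodes (Proposition 2).

| reference | data | coverage | samples or episodes |
|---|---|---|---|
| Foster et al. (2022) | transitions from an arbitrary distribution | all policies | $\Omega(S^{1/3})$ |
| Jia et al. (2024), policy evaluation | episodes, one agent | evaluated policy | $2^{\Omega(H)}$ |
| Liu et al. (2026) | episodes, one agent | optimal policy | $\Omega\big(\frac{\min\{2^H,\sqrt S,\Delta^{-2}\}}{\varepsilon\,\mathrm{poly}(H)}\big)$ |
| Theorems 1 and 2 | episodes, one agent | optimal policy | $\Theta\big((C^2/\varepsilon)^{2^{H-2}}\big)$ |
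| Theorems 1 and 2 | episodes, $M\ge2$ agents | optimal policy, collaborative | $\Theta\big((C^2/\varepsilon)^{2^{H-2}}(B/C)^{2^{H-2}-1}\big)$ |
| Proposition 2 | episodes, $M$ agents | all policies, collaborative | $O(C^H/\varepsilon)$ |

*Table 1: Offline RL with a realizable value class of constant size. Here $\Delta$ is the action gap. The last three rows hide factors depending only on $H$ and $\Delta$.*

### 1.2 Related work

**Federated RL.** Woo et al. (2023) analyzed federated Q-learning when the agents jointly cover every state-action pair. Salgia and Chi (2024) proved communication lower bounds for a family of federated Q-learning algorithms. Our lower bounds are statistical and allow unlimited communication.

**Upper bounds with function approximation.** Polynomial guarantees require more than realizability of $Q^\star$. Examples are Bellman completeness for a policy class (Xie et al., 2021), realizable density ratios (Zhan et al., 2022; Chen and Jiang, 2022), and linear realizability of every policy's Q-function (Tkachuk et al., 2024). Our algorithm borrows pairwise comparison of candidates from Xie and Jiang (2021), and the combination of pessimism with an action gap from Chen and Jiang (2022).

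**Lower bounds with function approximation.** Foster et al. (2022) introduced two devices that we use. They hide latent states behind a random partition of a large state space, and they let the data visit some states far more often than the target policy does. Jia et al. (2024) extended these ideas to trajectories. The difficulty caused by unknown action probabilities on a large state space goes back to Robins and Ritov (1997).

The closest result is that of Liu et al. (2026). Their bound also holds under Bellman completeness and for a fixed behavior policy, which Theorem 1 does not claim. However, it is at most singly exponential in $H$, and it reaches that size only when the action gap is exponentially small. The new ingredient here is a construction that squares the probability of the decisive event at every step.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\mathbb I\{\cdot\}$ for an indicator, and $\mathsf{TV}$ for total variation distance.

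## 2 Background and problem formulation

### 2.1 Background

An episodic MDP has a finite state space $\mathcal S$ of size $S$, a finite action space $\mathcal A$, a horizon $H\ge2$, an initial distribution $\rho$, kernels $P_h$, and deterministic rewards $r_h(s,a)\in[0,1]$. We write $V_h^\pi$ for the value function of a policy $\pi$, and $d_h^\pi(s)$ and $d_h^\pi(s,a)$ for its occupancy distributions at step $h$. The optimal functions satisfy
$$Q_h^\star(s,a)=r_h(s,a)+\mathbb E_{s'\sim P_h(\cdot|s,a)}[V_{h+1}^\star(s')],\qquad V_h^\star(s)=\max_aQ_h^\star(s,a),\qquad V^\star_{H+1}=0.$$

### 2.2 Problem formulation: federated offline RL with a value class

The data model is that of Woo et al. (2024). Agent $m\in[M]$ holds $K$ episodes generated from $\rho$ by a Markov policy $\mu^m$, and all $N=MK$ episodes are independent. Let $d_h^m=d_h^{\mu^m}$ and $d_h^{\mathsf{avg}}=\frac1M\sum_md_h^m$. We write $\mathbb P$ for the law of an episode of a uniformly random agent. The symbols $\widehat{\mathbb P}$ and $\widehat{\mathbb E}$ denote averages over the $N$ episodes.

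**Assumption 1 (realizability and gap).** The learner is given a finite class $\mathcal F$ of functions $f=(f_h)_{h\in[H]}$, with $f_h:\mathcal S\times\mathcal A\to[0,H]$, and $Q^\star\in\mathcal F$. At every $(h,s)$, the optimal action $\pi_h^\star(s)$ has $Q^\star$-value at least $\Delta\in(0,1]$ above every other action.

We discard the members of $\mathcal F$ that lack this gap. Each remaining $f$ has a unique greedy policy $\pi^f$, and we put $V_h^f(s)=\max_af_h(s,a)$.

**Goal.** The learner must output $\widehat\pi$ with $V_1^\star(\rho)-V_1^{\widehat\pi}(\rho)\le\varepsilon$. It knows $\mathcal F$ and all numerical parameters. Like FedLCB-Q, it is not given $\rho$, the kernels, the rewards or the behavior policies. In our lower bounds it sees every episode, together with the identity of its agent.

**Metric.** We measure coverage both for the group and for its members.

**Definition 1.** With the convention $0/0=0$, let
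$$C^\star_{\mathsf{avg}}=\max_{h,s,a}\frac{d_h^{\pi^\star}(s,a)}{d_h^{\mathsf{avg}}(s,a)},\qquad C^\star_{\mathsf{ind}}=\max_{m}\max_{h,s,a}\frac{d_h^{\pi^\star}(s,a)}{d_h^m(s,a)}.$$
For $1\le C\le B<\infty$, an instance is *$(C,B)$-covered* if $C^\star_{\mathsf{avg}}\le C$ and $C^\star_{\mathsf{ind}}\le B$.

We always have $C^\star_{\mathsf{avg}}\le C^\star_{\mathsf{ind}}$. Woo et al. clip the numerator at $1/S$. Clipping only decreases the coefficient, so our lower bounds also hold for their definition. Upper bounds independent of $S$ need the unclipped version, because clipping lets a state that $\pi^\star$ always visits have data probability of order $1/S$.

## 3 Hard instances, algorithm and theoretical guarantees

We first describe the hard instances and the algorithm, and then state the matching bounds.

### 3.1 Instance description

The construction repeats one step. Suppose $\pi^\star$ visits a set of states with probability $q$. An agent that is in this set with constant probability covers it with coefficient $B$ while playing the optimal action with probability only about $q/B$. Now hide in the set a subset of relative mass about $q/B$, on which the agent always plays the optimal action. This subset accounts for most of the observed transitions, although $\pi^\star$ visits it with probability only about $q^2/B$. The next step applies the same idea to the subset.

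We build two small MDPs with behavior policies, called the *positive* and *negative* gadgets. Let $\kappa=C/B$ and $\bar\kappa=(1+\kappa)/2$. The parameters $q_h,p_t,\lambda_h,\alpha_h,\theta_h$ are set in Section 3.2.

**Common structure.** The states are $\mathsf G$ and the elements of $\mathcal W=[H]\times\{1,2\}$. For $(t,c)\in\mathcal W$, we call $t$ the exit time and $c$ the color. The actions are $\mathsf{go}$, $\mathsf{safe}$, $\mathsf{reset}_1$ and $\mathsf{reset}_2$.

- An episode starts in $\mathcal W$ with probability $q_1$, and otherwise at $\mathsf G$.
- The action $\mathsf{safe}$ always leads to $\mathsf G$, and so does $\mathsf{go}$ at $\mathsf G$. The reset actions always lead into $\mathcal W$.
- The action $\mathsf{go}$ pays $1$ and the others pay $0$, with two exceptions. At step $1$, $\mathsf{safe}$ pays $7/8$ in $\mathcal W$. At step $H$ of the negative gadget, $\mathsf{go}$ pays $1/2$ in $\mathcal W$.
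- Odd-numbered agents have color $j=1$ and even-numbered agents have color $j=2$. At $\mathsf G$, an agent plays $\mathsf{go}$ or $\mathsf{reset}_j$ with probability $1/2$ each.
- In $\mathcal W$, an agent plays either $\mathsf{go}$ or $\mathsf{safe}$. At step $H$, it plays $\mathsf{go}$ with probability $\alpha_H$.

**Positive gadget.** State $(t,c)$ has initial probability $p_t/2$. At step $h$, $\mathsf{go}$ moves $(t,c)$ to $\mathsf G$ if $t\le h$, and leaves it unchanged otherwise. An agent of color $j$ plays $\mathsf{go}$ at $(t,c)$ with the following probabilities.

| step and exit time | $c=j$ | $c\ne j$ |
|---|---|---|
| $h=1,\ t=1$ | $\alpha_1$ | $\alpha_1$ |
| $h=1,\ t>1$ | $1$ | $\kappa$ |
| $1<h<H,\ t\le h$ | $\kappa\alpha_h$ | $\alpha_h$ |
| $1<h<H,\ t>h$ | $1$ | $1$ |

Thus agents of one color cover the start of a path well, and agents of the other color cover its exit well. For $2\le h\le H$, the action $\mathsf{reset}_j$ at step $h-1$ draws the next state from
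$$\varrho_h^j=(1-\theta_h)\,\mathrm{Unif}\{(h,1),(h,2)\}+\theta_h\,\nu_{h+1}^j,\qquad\text{where}\quad \nu_h^j(t,c)=\frac{p_t\,\kappa^{\mathbb I\{c\ne j\}}}{2\bar\kappa q_h}\,\mathbb I\{t\ge h\}.$$
We will have $\theta_H=0$, so the second term is absent at $h=H$.

**Negative gadget.** The initial mass $q_1$ is placed on $(1,1)$, and both reset actions lead to $(1,2)$. At step $h<H$, $\mathsf{go}$ moves every state of $\mathcal W$ to $\mathsf G$ with probability $\lambda_h/(1+\lambda_h)$, and to $(1,1)$ otherwise. Every agent plays $\mathsf{go}$ at $(t,c)$ with probability $(1+\lambda_h)z$, where
$$z=\begin{cases}\bar\kappa q_2/q_1&\text{if }h=1,\\ q_{h+1}/q_h&\text{if }1<h<H\text{ and }c=1,\\ \theta_h&\text{if }1<h<H\text{ and }c=2.\end{cases}\tag{1}$$

**Hiding the latent states.** Fix an integer $L\ge1$ and signs $b\in\{+,-\}^L$. Take $L$ disjoint gadgets with these signs, and start each episode in a uniformly random one. Let $n=16H(N+1)^2$. In gadget $i$, replace $\mathcal W$ by $2Hn$ states with labels in $[2Hn]$, and choose for every step a bijection
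$$\Sigma_{i,h}:\mathcal W\times[n]\to[2Hn].$$
Whenever the gadget would be at $v\in\mathcal W$ at step $h$, the actual state is $\Sigma_{i,h}(v,u)$ for a fresh uniform $u\in[n]$. Transitions, rewards and behavior policies depend on the label only through $v$. This defines an instance $\mathcal I(b,\Sigma)$ with Markov behavior policies and $S=L(2Hn+1)$ states.

### 3.2 Choices of key parameters

Assume $C\ge128$ and $\varepsilon\le1/128$. Let $\lambda_h=2^{-h-1}$ and
$$q_1=64\varepsilon,\qquad q_2=\frac{8q_1}C,\qquad w_h=\frac{64q_h}{\lambda_hC}\ \ (2\le h\le H),\qquad q_{h+1}=\kappa w_hq_h\ \ (2\le h<H).$$
Put $q_{H+1}=0$ and $p_t=q_t-q_{t+1}$. In the positive gadget, $q_h$ is then the probability of being in $\mathcal W$ at step $h$ when $\mathsf{go}$ is always played.

The remaining parameters make the observed odds of exiting after $\mathsf{go}$ equal to $\lambda_h$, however the agent arrived. Let
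$$\alpha_1=\frac{\lambda_1\bar\kappa q_2}{p_1},\qquad\alpha_H=\frac{4q_H}C,\qquad\theta_H=0,$$
and for $1<h<H$ let
$$\alpha_h=\frac{\lambda_h\bar\kappa q_{h+1}}{\kappa p_h},\qquad\theta_h=\frac{\bar\kappa\alpha_h}{\lambda_h+\bar\kappa\alpha_h}.$$

### 3.3 Algorithm description

The algorithm first removes candidates that the data show to be too low, and then chooses a pessimistic survivor. Given a failure probability $\delta\in(0,1)$, set
$$\gamma=\frac\Delta H,\qquad\Gamma=\frac{8H^4}{\Delta^2},\qquad\zeta=\log\frac{9H|\mathcal F|^2}\delta,\qquad\xi=\frac\varepsilon{9H^2\Gamma^2CB}.$$
The selection thresholds are
$$\beta_h=\Gamma B\,\xi^{2^{h-2}}\quad(2\le h\le H),\qquad\beta_1=C\Gamma\beta_2.$$

For $f,g\in\mathcal F$ and an episode $(s_1,a_1,r_1,\dots,s_H,a_H,r_H)$, define
$$\begin{aligned}
I_h^f&=\mathbb I\{a_t=\pi_t^f(s_t)\text{ for all }t\le h\},\qquad I_0^f=1,\\
\mathcal U_h^{f,g}&=\{s:\ V_h^f(s)-g_h(s,\pi_h^f(s))>(H-h)\gamma\},\\
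\psi_h^{f,g}&=I_h^f\,\mathbb I\{s_h\in\mathcal U_h^{f,g}\},\\
\mathsf{TD}_h^g&=r_h+V_{h+1}^g(s_{h+1})-g_h(s_h,a_h)\qquad(h<H),\\
E_h(f,g)&=\{I_{h-1}^f=I_{h-1}^g=1,\ \ \pi_h^f(s_h)\ne\pi_h^g(s_h),\ \ V_h^g(s_h)\le V_h^f(s_h)\}.
\end{aligned}$$
On $E_h(f,g)$, the episode follows both greedy policies until they disagree at step $h$, and there $g$ predicts no more than $f$.

1. **Local statistics.** Each agent sends its local sums of the quantities below. This takes one round.

2. **Elimination.** A candidate $g$ *survives* if $g_H(s_H,a_H)=r_H$ in every episode and, for all $f\in\mathcal F$ and $h<H$,
$$\widehat{\mathbb E}\big[\psi_h^{f,g}\,\mathsf{TD}_h^g\big]\le\frac\gamma4\widehat{\mathbb E}\big[\psi_h^{f,g}\big]+\frac{H^2\zeta}{2\gamma N}.\tag{2}$$

3. **Pessimistic selection.** The server picks a survivor $\widehat f$ such that $\widehat{\mathbb P}(E_h(\widehat f,g))\le3\beta_h$ for all survivors $g$ and all $h\in[H]$. It returns $\widehat\pi=\pi^{\widehat f}$, or an arbitrary policy if no such survivor exists.

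### 3.4 Theoretical guarantees

**Theorem 1 (lower bound).** Let $H\ge2$, $L\ge1$, $B\ge C\ge128$ and $0<\varepsilon\le1/128$. Suppose that $M\ge2$ or $B=C$, and that
$$MK\le L\Big(\frac{C^2}{2^{19}\varepsilon}\Big)^{2^{H-2}}\Big(\frac BC\Big)^{2^{H-2}-1}.\tag{3}$$
Then there is a class $\mathcal F$ of size $2^L$, on four actions and at most $33LH^2(MK+1)^2$ states, with the following property. For every learner, some $(C,B)$-covered instance satisfies Assumption 1 with $\Delta=1/8$ and has
$$\Pr\big(V_1^\star(\rho)-V_1^{\widehat\pi}(\rho)>\varepsilon\big)\ge\tfrac14.$$

**Theorem 2 (upper bound).** Consider a $(C,B)$-covered instance satisfying Assumption 1, and let $0<\varepsilon\le H$. The algorithm of Section 3.3 returns an $\varepsilon$-optimal policy with probability at least $1-\delta$ whenever
$$MK\ge\zeta\Big(\frac{576H^{10}C^2}{\Delta^4\varepsilon}\Big)^{2^{H-2}}\Big(\frac BC\Big)^{2^{H-2}-1}.\tag{4}$$

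Fix $H$, $\Delta\le1/8$ and $\delta<1/4$. In the range of Theorem 1, the two bounds then agree up to a constant factor, jointly in $C$, $B$, $\varepsilon$, $M$ and $\log|\mathcal F|$.

**What collaboration provides.** The bounds depend on $M$ and $K$ only through $MK$, so the speedup is linear. The coverage benefit is only partial. The rate equals that of a single agent holding all $MK$ episodes with coefficient
$$C^{\frac12+2^{1-H}}B^{\frac12-2^{1-H}}.$$
This coefficient is $C$ at $H=2$ and tends to $\sqrt{BC}$ as $H$ grows. Letting $B$ grow in Theorem 1, with $L=1$, gives the following.

**Corollary 1.** Let $H\ge3$ and $M\ge2$. For every $K$, there is a class of two functions on at most $33H^2(MK+1)^2$ states such that every learner is more than $1/128$-suboptimal, with probability at least $1/4$, on some instance that has $C^\star_{\mathsf{avg}}\le128$ and satisfies Assumption 1 with $\Delta=1/8$.

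So the factor $S$ in the guarantee of Woo et al. cannot be replaced by any function of $|\mathcal F|$. Two functions span a linear class of dimension two, so linear realizability of $Q^\star$ does not help either. Both conditions in the corollary are necessary. For $M=1$, Theorem 2 applies with $B=C$. For $H=2$, its proof never uses $C^\star_{\mathsf{ind}}$.

**Comparison with a single agent.** By induction on $h$, the Markov policy $d_h^{\mathsf{avg}}(s,a)/d_h^{\mathsf{avg}}(s)$ has occupancy $d_h^{\mathsf{avg}}$. One agent running this policy would have the same occupancy as the group, and would avoid the factor involving $B/C$. Its problem is still hard: at $C=128$ and $\varepsilon=1/128$, Theorem 1 requires more than $2^{2^{H-1}}$ episodes.

**Known behavior policies.** The proof of Theorem 1 uses the fact that the behavior policies are unknown. Disclosing them does not make collaborative coverage sufficient. The next example adapts the construction of Foster et al. (2022) to two agents.

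**Proposition 1.** For $H=3$ and $M=2$, Corollary 1 holds with $C^\star_{\mathsf{avg}}\le4$ and two fixed deterministic behavior policies known to the learner.

**Coverage of all policies.** For comparison, the obstruction disappears under the analogue of the condition of Woo et al. (2023). This bound is in the spirit of the upper bounds of Xie and Jiang (2021) and Jia et al. (2024).

**Proposition 2.** Suppose Assumption 1 holds and $d_h^\pi(s,a)\le C\,d_h^{\mathsf{avg}}(s,a)$ for all $\pi,h,s,a$. Then $MK\ge9H^2(C\Gamma)^H\zeta/\varepsilon$ episodes suffice to find an $\varepsilon$-optimal policy with probability at least $1-\delta$.

## 4 Analysis

This section proves the two theorems from six lemmas. The lemmas and both propositions are proved in Appendix B.

### 4.1 Basic facts

**Properties of the hard instances.** Lemmas 1–4 assume the conditions of Theorem 1.

**Lemma 1 (parameters).** All probabilities in Section 3.1 are valid, and $(1+\lambda_h)z\le1/2$ in each case of (1). For $1<h<H$, we have $\alpha_h\ge32q_h/C$ and $\theta_h\le1/4$. Finally, $N\alpha_H/L\le1/256$.

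The *coarse episode* records the actions and, at each step, whether the state is $\mathsf G$ or lies in $\mathcal W$.

**Lemma 2 (equal coarse laws).** For every agent, the coarse episode has the same law in the two gadgets. At every step, the state is $\mathsf G$ with probability at least $1/2$.

**Lemma 3 (realizability and coverage).** The optimal Q-function of $\mathcal I(b,\Sigma)$ depends only on $b$ and has gap at least $1/8$. At the labelled states of gadget $i$ at step $1$, the optimal action is $\mathsf{go}$ if $b_i=+$ and $\mathsf{safe}$ if $b_i=-$. Every $\mathcal I(b,\Sigma)$ is $(C,B)$-covered.

Fix $b$ and $i$. Draw the bijections $\Sigma$ independently and uniformly, and then draw the data. Also draw a fresh test state $s^\circ$ from $\rho$ conditioned on the labelled states of gadget $i$. Let $\mathbb Q_{b,i}$ be the joint law of the data and $s^\circ$. Let $\mathbb Q'_{b,i}$ be the law obtained by replacing every label with an independent uniform element of $[2Hn]$.

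**Lemma 4 (uninformative labels).** $\mathsf{TV}(\mathbb Q_{b,i},\mathbb Q'_{b,i})\le1/16$.

**Properties of the algorithm.** Lemmas 5 and 6 assume the conditions of Theorem 2. Write $I_h=I_h^{Q^\star}$ and $\mathcal U_h^g=\mathcal U_h^{Q^\star,g}$. Thus $\mathcal U_h^g$ contains the states where $g$ underestimates the value of the optimal action by more than $(H-h)\gamma$. Define
$$y_h(g)=\mathbb P(I_{h-1}=1,\ s_h\in\mathcal U_h^g),\qquad x_h(g)=\mathbb P(I_h=1,\ s_h\in\mathcal U_h^g),$$
and let $\widehat y_h(g)$ and $\widehat x_h(g)$ be their empirical versions.

**Lemma 5 (underestimates propagate).** With probability at least $1-\delta$, the following hold.

1. $Q^\star$ survives.
2. Every survivor $g$ has $\mathbb P(s_H\in\mathcal U_H^g,\ a_H=\pi_H^\star(s_H))\le\zeta/N$.
3. Every survivor $g$ has $x_h(g)\le\Gamma\max\{y_{h+1}(g),\zeta/N\}$ for all $h<H$.
4. For all $g$ and $h$, we have $\widehat y_h(g)\le2y_h(g)+\zeta/N$ and $\mathbb P(E_h(g,Q^\star))\le2\widehat{\mathbb P}(E_h(g,Q^\star))+2\zeta/N$.

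Let $\mathbb P^\star$ and $\mathbb E^\star$ refer to an episode of $\pi^\star$.

**Lemma 6 (change of measure).** For every $g$ and $h$,
$$y_1(g)\le Cx_1(g),\qquad y_h(g)^2\le Bx_h(g).\tag{5}$$
For $h\ge2$ and every event $F$ determined by $(s_1,\dots,s_h)$,
$$\mathbb P^\star(F)^{h-1}\le C(CB)^{h-2}\,\mathbb P(F,\ I_{h-1}=1).\tag{6}$$

### 4.2 Proof of Theorem 1

Let $\mathcal F$ consist of the $2^L$ optimal Q-functions from Lemma 3.

**Step 1: the sign of a gadget is hard to detect.** Let $b$ and $b'$ differ only in coordinate $i$. By Lemma 2, we can couple $\mathbb Q'_{b,i}$ and $\mathbb Q'_{b',i}$ so that all gadget indices, coarse episodes and labels agree. The rewards then agree too, unless some episode in gadget $i$ plays $\mathsf{go}$ in $\mathcal W$ at step $H$. This has probability at most $N\alpha_H/L\le1/256$. Lemma 4 gives
$$\mathsf{TV}(\mathbb Q_{b,i},\mathbb Q_{b',i})\le\tfrac1{16}+\tfrac1{256}+\tfrac1{16}<\tfrac14.$$

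**Step 2: reduction to testing.** Draw $a^\circ\sim\widehat\pi_1(\cdot|s^\circ)$. The optimal action at $s^\circ$ is $\mathsf{go}$ under one of $b,b'$ and $\mathsf{safe}$ under the other. The probabilities that $a^\circ$ is suboptimal under $b$ and under $b'$ therefore sum to at least $3/4$.

Let $Y_i$ be the probability that $a^\circ$ is suboptimal, given the instance and $\widehat\pi$, and let $Y=\frac1L\sum_iY_i$. For uniform $b$ and $\Sigma$, we get $\mathbb EY\ge3/8$. Since $Y\le1$, it follows that $\Pr(Y>1/8)\ge1/4$. This inequality must then hold for some fixed $(b,\Sigma)$.

**Step 3: bounding the loss.** The labelled states of each gadget have initial probability $q_1/L$, and a suboptimal first action loses at least $1/8$. Hence
$$V_1^\star(\rho)-V_1^{\widehat\pi}(\rho)\ge q_1Y/8=8\varepsilon Y.$$
This exceeds $\varepsilon$ when $Y>1/8$. ∎

### 4.3 Proof of Theorem 2

Work on the event of Lemma 5. Since $9H^2\Gamma^2=576H^{10}/\Delta^4$, condition (4) says that $N\ge\zeta(C/B)\xi^{-2^{H-2}}$. As $\xi\le1$, we obtain
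$$\zeta/N\le C\zeta/N\le\beta_H\le\dots\le\beta_1.$$

**Step 1: backward recursion.** We claim that every survivor $g$ satisfies
$$y_h(g)\le\beta_h\qquad\text{for all }h\in[H].\tag{7}$$
At the last step, average coverage and Lemma 5(2) give
$$y_H(g)\le d_H^{\pi^\star}(\mathcal U_H^g)\le C\zeta/N\le\beta_H.$$
For $1<h<H$, inequality (5), Lemma 5(3) and induction give $y_h(g)\le\sqrt{B\Gamma\beta_{h+1}}=\beta_h$. In the same way, $y_1(g)\le C\Gamma\beta_2=\beta_1$.

**Step 2: the selected policy rarely disagrees with $\pi^\star$ in the data.** On $E_h(Q^\star,g)$, the gap of $g$ implies
$$V_h^\star(s_h)-g_h(s_h,\pi_h^\star(s_h))\ge V_h^\star(s_h)-V_h^g(s_h)+\Delta\ge\Delta>(H-h)\gamma.$$
Hence $E_h(Q^\star,g)\subseteq\{I_{h-1}=1,\ s_h\in\mathcal U_h^g\}$. By (7) and Lemma 5(4), every survivor $g$ satisfies
$$\mathbb P(E_h(Q^\star,g))\le\beta_h,\qquad\widehat{\mathbb P}(E_h(Q^\star,g))\le3\beta_h.$$
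Thus $Q^\star$ meets the selection rule, and $\widehat f$ exists. Applying that rule with $g=Q^\star$, and then Lemma 5(4), gives $\mathbb P(E_h(\widehat f,Q^\star))\le8\beta_h$.

Let $F_h$ be the event that $h$ is the first step with $\widehat\pi_h(s_h)\ne\pi_h^\star(s_h)$. The event $F_h\cap\{I_{h-1}=1\}$ is the union of $E_h(Q^\star,\widehat f)$ and $E_h(\widehat f,Q^\star)$. Therefore
$$\mathbb P(F_h,\ I_{h-1}=1)\le9\beta_h.\tag{8}$$

**Step 3: from the data to the optimal policy.** For $h=1$, (8) gives $\mathbb P^\star(F_1)\le9\Gamma^2CB\xi$. For $h\ge2$, (6) and (8) give
$$\mathbb P^\star(F_h)\le CB\big(9\Gamma\xi^{2^{h-2}}\big)^{1/(h-1)}\le9\Gamma CB\xi,$$
because $2^{h-2}\ge h-1$. Episodes of $\widehat\pi$ and $\pi^\star$ can be coupled until the policies first disagree, so
$$V_1^\star(\rho)-V_1^{\widehat\pi}(\rho)\le H\sum_{h=1}^H\mathbb P^\star(F_h)\le9H^2\Gamma^2CB\xi=\varepsilon.\qquad∎$$

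## 5 Discussions

With a realizable value class, linear speedup extends beyond tabular MDPs, but the sufficiency of collaborative single-policy coverage does not. An extension of FedLCB-Q that keeps this coverage condition and removes the dependence on $S$ must assume more than realizability and a gap. Several questions remain.

- *The base of the power.* The exponents in (3) and (4) agree, but the bases differ by a factor polynomial in $H$ and $1/\Delta$. We have not determined the optimal dependence on these two quantities, or the fewest states needed for the lower bound.
- *Unequal agents.* The coefficient $C^\star_{\mathsf{ind}}$ is a maximum over agents. A finer bound could depend on all the individual coefficients.
- *Efficiency.* The algorithm enumerates pairs of candidates and sends $O(H|\mathcal F|^2)$ numbers per agent. It establishes the statistical rate and is not meant to be practical.

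## A Technical lemmas

The following standard bounds use only independence of the episodes. Their distributions may differ.

**Lemma 7.** Let $E$ be a fixed event about an episode. Let $\psi\in\{0,1\}$ be a fixed function of $(s_1,a_1,\dots,s_h,a_h)$, where $h<H$.

(a) With probability at least $1-2e^{-\zeta}$, we have $\widehat{\mathbb P}(E)\le2\mathbb P(E)+\zeta/N$ and $\mathbb P(E)\le2\widehat{\mathbb P}(E)+2\zeta/N$.

(b) If $\mathbb P(E)>\zeta/N$, then $E$ occurs in some episode with probability at least $1-e^{-\zeta}$.

(c) With probability at least $1-2e^{-\zeta}$,
$$\big|\widehat{\mathbb E}[\psi\,\mathsf{TD}_h^{Q^\star}]\big|\le\frac\gamma4\widehat{\mathbb E}[\psi]+\frac{H^2\zeta}{2\gamma N}.$$

*Proof.* The count $X=N\widehat{\mathbb P}(E)$ satisfies $\mathbb Ee^{vX}\le\exp((e^v-1)N\mathbb P(E))$. Markov's inequality with $v=\pm1$ gives (a). Part (b) follows from $\Pr(X=0)\le e^{-N\mathbb P(E)}$.

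Given the history up to $a_h$, the variable $\mathsf{TD}_h^{Q^\star}$ has mean zero and lies in an interval of length $H$. By Hoeffding's lemma, each episode satisfies
$$\mathbb E\exp\big(v\psi\,\mathsf{TD}_h^{Q^\star}-v^2H^2\psi/8\big)\le1.$$
Multiply over the episodes and apply Markov's inequality with $v=\pm2\gamma/H^2$. This gives (c). ∎

## B Proofs for main results

### B.1 Proof of Lemma 1

The definitions give $w_2=2^{18}\varepsilon/C^2\le1/8$ and $w_{h+1}=2\kappa w_h^2$. Hence $w_h\le1/8$ for all $h\ge2$. Also $q_1\le1/2$ and $q_2/q_1\le1/16$. It follows that $q_{h+1}\le q_h/8$ and $q_h/2\le p_h\le q_h$ for all $h$.

Since $1/2\le\bar\kappa\le1$, we have $1/C\le\alpha_1\le4/C$. For $1<h<H$, the identity $\alpha_h=\lambda_h\bar\kappa w_hq_h/p_h$ gives
$$\frac{32q_h}C=\frac{\lambda_hw_h}2\le\alpha_h\le2\lambda_hw_h\le1,\qquad\theta_h\le\frac{\alpha_h}{\lambda_h}\le\frac14.$$
Thus $z\le1/4$ in each case of (1), and $(1+\lambda_h)z\le1/2$. Each $\nu_h^j$ has total mass one because $\sum_{t\ge h}p_t=q_h$.

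Finally, $2\kappa w_{h+1}=(2\kappa w_h)^2$, so
$$2w_H=\big(2^{19}\varepsilon/C^2\big)^{2^{H-2}}\kappa^{2^{H-2}-1}.$$
Condition (3) therefore says that $N\le L/(2w_H)$. As $\alpha_H=\lambda_Hw_H/16\le w_H/128$, we get $N\alpha_H/L\le1/256$. ∎

### B.2 Proof of Lemma 2

Consider an agent of color $j$ in the positive gadget. Condition on a coarse history that is in $\mathcal W$ at step $h$. We show by induction that the latent state has law

- $p_t/(2q_1)$ if $h=1$;
- $\nu_h^j$ if the previous action was $\mathsf{go}$;
- $\varrho_h^j$ if the previous action was $\mathsf{reset}_j$.

The first and third statements hold by definition. For $h<H$, these three laws give the following probabilities.

| law | play $\mathsf{go}$ and stay in $\mathcal W$ | play $\mathsf{go}$ and exit to $\mathsf G$ |
|---|---|---|
| initial | $\bar\kappa q_2/q_1$ | $p_1\alpha_1/q_1=\lambda_1\bar\kappa q_2/q_1$ |
| $\nu_h^j$ | $q_{h+1}/q_h$ | $p_h\kappa\alpha_h/(\bar\kappa q_h)=\lambda_hq_{h+1}/q_h$ |
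| $\varrho_h^j$ | $\theta_h$ | $(1-\theta_h)\bar\kappa\alpha_h=\lambda_h\theta_h$ |

In every row, the latent state has law $\nu_{h+1}^j$ given that the agent plays $\mathsf{go}$ and stays. This completes the induction.

In the negative gadget, the color at a step $h\ge2$ is $1$ after $\mathsf{go}$ and $2$ after a reset. By (1), the two probabilities are $z$ and $\lambda_hz$, exactly as in the table. The gadgets also agree at $\mathsf G$, after $\mathsf{safe}$, and in the action probabilities at step $H$. So the coarse laws coincide.

The initial state is $\mathsf G$ with probability at least $1/2$. After any coarse history, the next state is $\mathsf G$ with probability at least $1/2$. At $\mathsf G$ this follows from playing $\mathsf{go}$, and in $\mathcal W$ it follows from playing $\mathsf{safe}$, by Lemma 1. ∎

### B.3 Proof of Lemma 3

**Values.** In the positive gadget, set $e_h=0$. In the negative gadget, set $e_H=1/2$ and $e_h=e_{h+1}/(1+\lambda_h)$. Since $\sum_h\lambda_h\le1/2$, the latter values lie in $[1/4,1/2]$. Backward induction gives
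$$Q_h^\star(\mathsf G,\mathsf{go})=H-h+1,\qquad Q_h^\star(v,\mathsf{go})=H-h+1-e_h\quad(v\in\mathcal W).$$
A reset has value $H-h-e_{h+1}$ for $h<H$, and value $0$ at step $H$. The action $\mathsf{safe}$ has value $H-h$, except in $\mathcal W$ at step $1$, where its value is $H-1/8$.

These values are constant on $\mathcal W$, so they do not depend on $\Sigma$. They also give the stated optimal actions and a gap of at least $1/8$.

**Coverage.** Every occupancy is divided equally among the $L$ gadgets and among the $n$ labels of a latent state. It is therefore enough to compute ratios within one gadget. By Lemma 2, each agent plays each of $(\mathsf G,\mathsf{go})$ and $(\mathsf G,\mathsf{reset}_j)$ with probability at least $1/4$ at every step. The ratio at $(\mathsf G,\mathsf{go})$ is thus at most $4$.

In the negative gadget, the only other pair visited by $\pi^\star$ is $((1,1),\mathsf{safe})$ at step $1$. Its ratio is at most $2$.

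In the positive gadget, $\pi^\star$ visits $((t,c),\mathsf{go})$ at step $h\le t$ with probability $p_t/2$. There are four cases.

- If $h=t=1$, every agent has ratio $1/\alpha_1\le C$.
- If $h<t$, count only the episodes that start at $(t,c)$. An agent of color $c$ has ratio at most $1$, and any other agent has ratio at most $1/\kappa\le B$.
- If $1<h=t<H$, resets bring each agent to $(h,c)$ with probability at least $\frac14\cdot\frac{1-\theta_h}2\ge\frac1{16}$. Recall that $\alpha_h\ge32q_h/C$ and $p_h\le q_h$. An agent of color different from $c$ has ratio at most $C/4$, and an agent of color $c$ has ratio at most $B/4$.
- If $h=t=H$, every agent has occupancy at least $\alpha_H/8=p_H/(2C)$, so its ratio is at most $C$.

Hence $C^\star_{\mathsf{ind}}\le B$, which also settles the case $B=C$. If $M\ge2$, each color is held by at least a third of the agents. The average ratios in the second and third cases are then at most $3$ and $3C/4$, so $C^\star_{\mathsf{avg}}\le C$. ∎

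### B.4 Proof of Lemma 4

First generate the latent episodes, the latent test state and the uniform indices $u\in[n]$. All of these are independent of $\Sigma$. Each step has at most $N+1$ visits, so two visits at the same step share an index with probability at most $H\binom{N+1}2/n\le1/32$.

Suppose no index is shared, and average over $\Sigma$. The labels in each gadget and step are then a uniform sample without replacement from $[2Hn]$, independently across gadgets and steps. This is the law of independent uniform labels conditioned on having no repetition within a gadget and step. That conditioning event also fails with probability at most $1/32$. The two errors sum to at most $1/16$. ∎

### B.5 Proof of Lemma 5

Apply Lemma 7(c) to every $\psi_h^{f,g}$. Apply Lemma 7(a) to $E_h(g,Q^\star)$ and to the events defining $x_h(g)$ and $y_h(g)$. Apply Lemma 7(b) to the events in part 2. The total failure probability is at most
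$$(2H|\mathcal F|^2+6H|\mathcal F|+|\mathcal F|)e^{-\zeta}\le\delta.$$
Parts 1 and 4 follow at once. On the event in part 2 we have $g_H(s_H,a_H)<r_H$, so for a survivor that event occurs in no episode. This proves part 2.

For part 3, let $D_h(s)=V_h^\star(s)-g_h(s,\pi_h^\star(s))$, and note that $V_h^\star-V_h^g\le D_h\le H$. When $\psi_h^{Q^\star,g}=1$,
$$\mathsf{TD}_h^g-\mathsf{TD}_h^{Q^\star}\ge D_h(s_h)-D_{h+1}(s_{h+1})\ge\gamma-H\,\mathbb I\{s_{h+1}\in\mathcal U_{h+1}^g\}.$$
Multiply by $\psi_h^{Q^\star,g}$ and average over the episodes. By (2) and Lemma 7(c),
$$\gamma\,\widehat x_h(g)-H\,\widehat y_{h+1}(g)\le\frac\gamma2\widehat x_h(g)+\frac{H^2\zeta}{\gamma N}.$$
With $R=H/\gamma\ge4$, this reads $\widehat x_h(g)\le2R\,\widehat y_{h+1}(g)+2R^2\zeta/N$. Lemma 7(a) then gives
$$x_h(g)\le8R\,y_{h+1}(g)+(4R^2+4R+2)\frac\zeta N\le8R^2\max\Big\{y_{h+1}(g),\frac\zeta N\Big\}.$$
Since $8R^2=\Gamma$, part 3 follows. ∎

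### B.6 Proof of Lemma 6

Write $\mu_h^m(s)=\mu_h^m(\pi_h^\star(s)|s)$ and $\bar\mu_1=\frac1M\sum_m\mu_1^m$. Average coverage at step $1$ gives $\bar\mu_1\ge1/C$ on the support of $\rho$. This proves the first inequality in (5).

Individual coverage gives $d_h^{\pi^\star}(s)\le B\,d_h^m(s)\mu_h^m(s)$. Hence, for every $m$ and $h$,
$$\mathbb E^\star\big[1/\mu_h^m(s_h)\big]\le B.\tag{9}$$
Let $\phi^m(s)$ be the probability that agent $m$ has $I_{h-1}=1$ and $s_h=s$. Then $\phi^m(s)\le d_h^{\pi^\star}(s)$. Summing only over terms with $\phi^m(s)>0$, the Cauchy–Schwarz inequality and (9) give
$$y_h(g)^2\le\bigg(\frac1M\sum_m\sum_{s\in\mathcal U_h^g}\phi^m(s)\mu_h^m(s)\bigg)\bigg(\frac1M\sum_m\sum_s\frac{\phi^m(s)}{\mu_h^m(s)}\bigg)\le Bx_h(g).$$

For (6), draw an episode from $\mathbb P^\star$, and then draw an agent $m$ with probability $\mu_1^m(s_1)/(M\bar\mu_1(s_1))$. Write $\widetilde{\mathbb E}$ for the joint expectation and $Z_t=\mu_t^m(s_t)$. Each agent is drawn with probability at most $C/M$, so (9) gives $\widetilde{\mathbb E}[1/Z_t]\le CB$. Moreover,
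$$\mathbb P(F,\ I_{h-1}=1)=\mathbb E^\star\bigg[\mathbb I_F\,\frac1M\sum_m\prod_{t<h}\mu_t^m(s_t)\bigg]\ge\frac1C\,\widetilde{\mathbb E}\bigg[\mathbb I_F\prod_{t=2}^{h-1}Z_t\bigg].$$
Hölder's inequality with $h-1$ equal exponents gives
$$\mathbb P^\star(F)^{h-1}\le\widetilde{\mathbb E}\bigg[\mathbb I_F\prod_{t=2}^{h-1}Z_t\bigg]\prod_{t=2}^{h-1}\widetilde{\mathbb E}[1/Z_t].$$
Combining these bounds proves (6). ∎

### B.7 Proof of Proposition 1

Take $H=3$ and $L=1$. Keep the states, actions, rewards and common transitions of Section 3.1. In both gadgets, start at $\mathsf G$ or $(2,1)$ with probability $1/2$ each, and let resets lead to $(2,1)$ or $(3,1)$ with probability $1/2$ each.

In the positive gadget, $\mathsf{go}$ acts as before. In the negative gadget, $\mathsf{go}$ leaves a state of $\mathcal W$ unchanged at step $1$. At step $2$, it moves that state to $\mathsf G$ with probability $1/2$ and leaves it unchanged otherwise. The value formulas of B.3 hold, with $(e_1,e_2,e_3)=(1/4,1/4,1/2)$ in the negative gadget.

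The agents act as follows.

| | $\mathsf G$, step 1 | $\mathcal W$, step 1 | $\mathcal W$, step 2 | $\mathcal W$, step 3 | $\mathsf G$, steps 2–3 |
|---|---|---|---|---|---|
| agent 1 | $\mathsf{go}$ | $\mathsf{go}$ | $\mathsf{safe}$ | $\mathsf{safe}$ | $\mathsf{go}$ |
| agent 2 | $\mathsf{reset}_1$ | $\mathsf{safe}$ | $\mathsf{go}$ | $\mathsf{safe}$ | $\mathsf{go}$ |

At step $2$ of the positive gadget, $((2,1),\mathsf{go})$ has optimal occupancy $1/2$ and average occupancy $1/8$. Every other ratio, in either gadget, is at most $2$. Hence $C^\star_{\mathsf{avg}}\le4$.

Only agent 2 plays $\mathsf{go}$ in $\mathcal W$ at step $2$, and it exits with probability $1/2$ in both gadgets. No agent plays $\mathsf{go}$ in $\mathcal W$ at step $3$. The coarse episodes and their rewards therefore have identical laws. Hide the latent states as before, and apply Lemma 4 and the argument of Section 4.2 with $q_1=1/2$. ∎

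### B.8 Proof of Proposition 2

Apply the coverage assumption to the policy that follows $\mu^m$ before step $h$ and then plays $a$. Averaging over $m$ gives
$$d_h^{\mathsf{avg}}(s)\le C\,d_h^{\mathsf{avg}}(s,a).\tag{10}$$

Modify the algorithm by dropping all conditions on actions before step $h$ from $\psi_h^{f,g}$ and $E_h(f,g)$. Drop them also from $x_h(g)$ and $y_h(g)$, and use the thresholds $\beta_h=(C\Gamma)^{H-h+1}\zeta/N$. Lemma 5 holds with the same proof.

By (10), $y_h(g)\le Cx_h(g)$ at every step. Backward induction gives $y_h(g)\le\beta_h$ for every survivor. Step 2 of Section 4.3 then yields $\mathbb P(\widehat\pi_h(s_h)\ne\pi_h^\star(s_h))\le9\beta_h$.

Under $\mathbb P^\star$, this probability is at most $9\beta_1$ for $h=1$, and at most $9C\beta_h\le9\beta_1$ for $h\ge2$. The suboptimality is therefore at most $9H^2\beta_1\le\varepsilon$. ∎
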